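# ON EVALUATING NESTED SUMS AND INFIMAL CONVOLUTIONS OF CONVEX PIECEWISE–LINEAR FUNCTIONS AT A POINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $f$ be built by arbitrarily nested sums and infimal convolutions from $m$ convex piecewise–linear functions with bounded domains and $N$ breakpoints in all. Tseng and Luo compute $f$ in $O(N\log^2N)$ time, and the algorithm of Booth and Tarjan lowers this to $O(N\log N)$. We show that evaluation at one point can be much faster. If the functions are stored as sorted arrays, a randomized algorithm finds the exact value and an optimal splitting of the argument in expected time $m\,2^{O(\sqrt{\log m\log\log N})}\log^{O(1)}N$, at unit cost per operation on real numbers. As a consequence, linear cost flow on a series–parallel network with $m$ arcs and average nesting depth $d$ is solvable in expected time $O(m\log d+m\sqrt{\log m\log\log m})$. For a uniformly random decomposition tree with arbitrary data, the second term suffices. We do not improve the $O(m\log m)$ bound for all series–parallel networks.

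KEY WORDS: Infimal convolution, series–parallel graphs, network flow, sublinear algorithms, prune and search.

## 1 Introduction

When two networks are joined in series, their costs, as functions of the flow they carry, are added. When they are joined in parallel, the costs are combined by infimal convolution. A series–parallel network thus corresponds to an expression in these two operations, and a flow problem on it asks for the value of the expression at one point.

Suppose the expression contains $m$ convex piecewise–linear functions with $N$ breakpoints in all. Tseng and Luo [TsL90] compute the resulting function in $O(N\log^2N)$ time, which improved the flow algorithm of [BBT85]. The algorithm of Booth and Tarjan [BoT93] gives $O(N\log N)$. As a bound in $N$ this is optimal if the breakpoints must be listed in order [TsL90], but that lower bound says nothing about a single value. Faster methods are known for special expressions, such as selection from sorted lists [FrJ82] and total variation on a chain [KPR16]. For general networks, scaling methods depend on the magnitudes of the data [HoS90], and the strongly polynomial method of [PiS94] takes time at least linear in $N$.

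Our main result (Proposition 6.1) holds for every nesting and all real data, provided the functions have bounded domains and are stored as sorted arrays. It evaluates the expression exactly at a given point in expected time

$$m\,2^{O(\sqrt{\log m\log\log N})}\,\log^{O(1)}N. \tag{1.1}$$

For each fixed $\gamma>0$ this is $m^{1+\gamma}\log^{O(1)}N$. The dependence on the number of breakpoints therefore drops from $N\log N$ to polylogarithmic, while the dependence on $m$ stays almost linear. We know of no earlier bound of this kind that is independent of the magnitudes of the data.

The result also helps when each function has only two breakpoints. We solve linear cost flow in $o(m\log m)$ expected time on every series–parallel network of average nesting depth $m^{o(1)}$, and on networks with a uniformly random decomposition tree (Proposition 6.2). We do not obtain this for all networks. Our bound gives no gain when long alternating chains of small operands make up much of the expression.

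The algorithm divides the expression into $O(K)$ blocks, and each block guesses its part of the solution by solving a smaller problem exactly. One approximate computation then refutes the guess that is furthest off. There are many such computations, but each block needs only $O(\log^2N)$ guesses in expectation. Settling the coarsest scale first comes from strongly polynomial flow algorithms [Tar85]. The guessing is a form of prune and search [Meg84], and the tree partition follows [Fre85].

## 2 Problem Description

We write c. p. l. for closed, proper, convex and piecewise–linear. The ends of the domain count as breakpoints. The *slopes* of a function are those of its linear pieces, so a function with a one–point domain has none. Infimal convolution is $(g\square h)(x)=\inf_u\{g(u)+h(x-u)\}$.

An *instance* consists of a number $\xi$ and an expression $f=C(f_1,\dots,f_m)$. The expression is a binary tree with $+$ or $\square$ at its internal nodes and c. p. l. functions with bounded domains at its leaves. Each $f_e$ is already in memory as a sorted array of breakpoints, slopes and values. The total number of breakpoints is $N\ge4$. An arithmetic operation, a comparison, an array access and the drawing of a random index each take unit time.

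Associate an arc with each leaf, a series connection with $+$, and a parallel connection with $\square$. Add a *return arc* from sink to source with its flow fixed at $\xi$, and call the network $G$. Then $f(\xi)$ is the least value of $\sum_e f_e(x_e)$ over circulations $x$, which we simply call *flows*. A *terminal path* of a subexpression runs from its source to its sink. In proofs only, we place a cost–free arc in series with every subexpression, so that the flow through a subexpression is also the flow on an arc.

Domains are intersected at $+$ and added at $\square$. We may therefore test in $O(m)$ time, and henceforth assume, that $f(\xi)<\infty$. At an optimal flow, right slopes are added at $+$ and minimized at $\square$, and left slopes behave symmetrically. Hence every slope of a subexpression is a sum of slopes along a terminal path. An optimal flow yields $f(\xi)$ and both one–sided slopes in $O(m\log N)$ time, so our task is to find one.

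We use two published results.

**Observation 2.1** [Duf65]. In a network of the above type, all cycles through two given arcs traverse them in the same relative direction.

**Observation 2.2** [BoT93]. If the leaves have $n$ breakpoints in all, then the sorted breakpoints and slopes of $f$, and an optimal flow, can be computed in $O(n\log n)$ time. [The cited algorithm treats linear arcs. A function with several pieces is a bundle of parallel linear arcs, and one more arc in series prescribes $\xi$.]

Call a network *generic* if the signed sum of slopes around a cycle is never zero, whichever slope is chosen on each arc. Cycles through an arc without slopes are exempt.

An instance can be made generic in $O(m)$ time, by a device similar to that of [BTV09]. We choose integer weights $r_e$ so that all terminal paths of a subexpression with $n$ leaves initially have weights in $[0,n-1]$. Nothing is needed at a leaf or at $+$. At $g\square h$, add the number of leaves of $h$ to the weight of every terminal path of $g$. These additions are passed down to both operands of a $\square$ and to one operand of a $+$, all in one sweep.

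A cycle avoiding the return arc consists of terminal paths of the two operands of some $\square$, so its weight is nonzero. Adding $\theta r_ex$ to each $f_e$ thus makes the instance generic for all small $\theta>0$. In computing flows we only add, subtract and compare slopes, so $\theta$ can be kept symbolic and added on access. The resulting flow is optimal for all small $\theta$, and hence for $\theta=0$. From now on, instances are generic.

## 3 Sensitivity of Optimal Flows

A *bond* is the set of arcs between the two sides of a partition of the nodes into two connected sets. For a vector $v$ on the arcs of $G$, with missing entries taken as zero, define

$$\|v\|=\max_{D\text{ a bond}}\ \sum_{e\in D}|v_e| .$$

Every arc lies in a bond, so $\max_e|v_e|\le\|v\|\le\sum_e|v_e|$.

**Observation 3.1.** A cycle meets a bond in at most two arcs.

Otherwise the cycle would cross two arcs of the bond in the same direction. Joining their ends inside the two sides gives a cycle that crosses them in opposite directions, contrary to Observation 2.1.

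Our auxiliary networks will arise from $G$ by replacing subnetworks with single arcs. Their cycles extend to cycles of $G$. So a combination of such cycles with total weight $h$, restricted to the arcs of $G$, has norm at most $2h$.

### 3.1 Shifting One Function

The following is a form of the monotonicity and ripple theorems of Granot and Veinott [GrV85]. Here any arc, including the return arc, may have any c. p. l. cost.

**Proposition 3.1** *Let $x$ be optimal in a generic network, and let $x'$ be optimal after one cost $f_e$ is replaced by $f_e(\cdot-h)$, where $h\ge0$. Then $x'-x$ is a nonnegative combination of cycles that traverse $e$ forward, with total weight $x'_e-x_e\le h$.*

**Proof:** Decompose $x'-x$ into cycles that agree with it in sign. If the claim fails, one of them, $\Gamma$, avoids $e$, or traverses it backward, or traverses it forward while $x'_e-h>x_e$. In each case the argument of every cost function on $\Gamma$ has moved strictly in the direction of $\Gamma$.

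By convexity, the derivative of the old cost at $x$ along $\Gamma$ is at most the negative of the derivative of the new cost at $x'$ along $-\Gamma$. Both derivatives are nonnegative by optimality. The first is therefore zero, which contradicts genericity. **Q.E.D.**

With $h=0$ we see that optimal flows are unique. In general each arc flow changes by at most $h$, in a direction that depends only on the graph (Observation 2.1).

### 3.2 Perturbing Many Functions

**Proposition 3.2** *Let $x$ and $\tilde x$ be optimal for generic costs $(f_e)$ and $(\tilde f_e)$ on $G$. Suppose that every subgradient of $f_e$ at $x_e$ is a subgradient of $\tilde f_e$ at some point within $u_e$ of $x_e$. Then $|\tilde x_e-x_e|\le\|u\|$ for all $e$.*

**Proof:** We use a painting argument in the manner of [Min60]. Reorient the arcs so that $v=\tilde x-x\ge0$, and call $e$ *long* if $v_e>u_e$. On a long arc, the right slope of $f_e$ at $x_e$ is finite and at most the left slope of $\tilde f_e$ at $\tilde x_e$. Around a directed cycle of long arcs, optimality makes the former slopes sum to at least zero and the latter to at most zero. By genericity there is no such cycle.

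Only a long arc $e=(i,j)$ needs attention. Let $S$ be the set of nodes reachable from $j$ along long arcs, so that $i\notin S$. Let $T$ be the component of $G-S$ containing $i$. The arcs with exactly one end in $T$ form a bond. Those entering $T$ come from $S$, so they are not long. Thus $v_e$ is at most the outflow of $T$ under $v$, which equals its inflow and is at most $\|u\|$. **Q.E.D.**

## 4 Computing an Approximate Flow from a Guess

An *anchor* for a leaf $e$ is a closed interval $J_e\subseteq\operatorname{dom}f_e$, possibly a point, on which $f_e$ is linear. Anchors need not be consistent with flow conservation. Let $x^*$ be the optimal flow, and put

$$\Delta_e=\operatorname{dist}(x^*_e,J_e),\qquad X=\max_e\Delta_e .$$

**Proposition 4.1** *Given anchors and $\varepsilon\in(0,1)$ with $\log(1/\varepsilon)=O(\log N)$, we can compute in $O(m\varepsilon^{-1}\log^2N)$ time a flow $\tilde x$ with $|\tilde x_e-x^*_e|\le2\varepsilon\|\Delta\|$ on every arc.*

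The next two subsections prove this. No estimate of $\Delta$ is given to the algorithm.

### 4.1 Coarsening a Function

The *$(\tau,\varepsilon,R)$–coarsening* of $f_e$ keeps the domain and changes the interior breakpoints on each side of $J_e$ as follows. Those at distance more than $R$ from $J_e$ are deleted, so that the last remaining slope continues outward. Among the others, take the nearest untreated one, at distance $\rho$. Move to it the slope jumps of all untreated ones at distance at most $(1+\varepsilon)\rho+\tau$, and repeat. Each such *cluster* is found by one binary search.

A coarsening uses only slopes of $f_e$, so coarsened instances are feasible and generic. They also have the following property:

$$\begin{array}{c}\text{If }\delta=\operatorname{dist}(x,J_e)\le R,\text{ then every subgradient of }f_e\text{ at }x\\ \text{is a subgradient of the coarsening within }\tau+\varepsilon\delta\text{ of }x.\end{array} \tag{4.1}$$

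Indeed, if $x$ lies in the span of a cluster, use the point to which the cluster was moved. Otherwise the slopes at $x$ are unchanged.

### 4.2 Finding the Scale

For $t\ge0$, let $x^t$ be optimal for the $(t,0,t)$–coarsenings. These have $O(1)$ breakpoints each, so $x^t$ takes $O(m\log N)$ time to find. Say that $t$ *passes* if every $x^t_e$ is within $(m+1)t$ of $J_e$. We claim that

$$X\le t\ \Longrightarrow\ t\text{ passes}\ \Longrightarrow\ X\le(m+1)^2t . \tag{4.2}$$

If $X\le t$, then (4.1) and Proposition 3.2 give $|x^t_e-x^*_e|\le mt$, so $t$ passes.

For the second implication, take a subgradient of the coarsening at a point at distance $\delta$ from $J_e$. In the interior of $J_e$ the two functions have the same slope. At or beyond an end of $J_e$, it is a subgradient of $f_e$ at a point on the same side, at distance at most $\max\{t,\delta\}$ from that end. [At a one–point anchor itself, either side may be used.] If $t$ passes, we can therefore apply Proposition 3.2 with the two instances exchanged and $u_e=(m+1)t$. This gives $|x^t_e-x_e^*|\le m(m+1)t$, and (4.2) follows.

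If $0$ passes, then $X=0$ and $x^0=x^*$, and we are done. Otherwise consider as candidates $0$ and the distances of all breakpoints from their anchors. The largest candidate passes. By bisection we find consecutive candidates $t_1<t_2$ such that $t_1$ fails and $t_2$ passes, which does not require the test to be monotone. The distances form $2m$ sorted lists, and testing the weighted median of the middle elements of the remaining ranges discards a quarter of them. So $O(\log N)$ tests suffice. By (4.2),

$$t_1<X\le R:=(m+1)^2t_2 .$$

Let $\tilde x$ be optimal for the $(\varepsilon t_1/m,\varepsilon,R)$–coarsenings. By (4.1) and Proposition 3.2, its error on any arc is at most

$$\varepsilon t_1+\varepsilon\|\Delta\|\le2\varepsilon\|\Delta\| .$$

Every cluster starts at a distance in $[0,t_1]\cup[t_2,R]$. Successive starting distances satisfy $\rho'>(1+\varepsilon)\rho+\varepsilon t_1/m$. Hence each leaf has $O(\varepsilon^{-1}\log N)$ clusters, however large the ratio of $t_2$ to $t_1$ may be. Observation 2.2 gives the time bound. **Q.E.D.**

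## 5 Computing Guesses for a Serially Nested Block

This section constructs anchors by solving smaller instances. Let $B=\sum_e\max\{|x|:x\in\operatorname{dom}f_e\}$, which bounds the flow through any subexpression. Let $M$ be one plus the sum over the leaves of their largest absolute slopes.

### 5.1 Pinning a Breakpoint

For a generic expression $g$, let $z(t)$ be its optimal flow at the point of $\operatorname{dom}g$ nearest to $t$. By Proposition 3.1, each $z_e$ is continuous and nondecreasing.

**Proposition 5.1** *Let $g$ have $n$ leaves, and suppose that $z_e(t)<p<z_e(t')$ for a leaf $e$. Then we can find a number $\alpha$ with $z_e(\alpha)=p$, the flow $z(\alpha)$, and a subgradient $\beta$ of $g$ at $\alpha$ that is a sum of slopes along a terminal path. The pair $(\alpha,\beta)$ depends only on $g$, $e$ and $p$. The work is $O(n\log N)$, plus the solution of generic instances with at most $n$ leaves each and at most $2n$ leaves in total.*

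**Proof:** Climb from $e$ to the root. Maintain an optimal flow of the current subexpression in which $e$ carries $p$, its value $x$, and a subgradient $y$ at $x$ that is a sum along a terminal path. Initially $x=p$, and $y$ is the right slope of $f_e$ at $p$. By monotonicity, $x$ always lies strictly between the flows through the current subexpression in $z(t)$ and $z(t')$.

Let $h$ be the other operand at the next node. If the operation is $+$, then $x$ is interior to $\operatorname{dom}h$. Solve $h$ at $x$, and add its right slope there to $y$.

If the operation is $\square$, minimize $h(u)-yu$ and add the minimizer to $x$. This is the instance $h\square\ell$ at $0$, where $\ell$ has slope $y$ on $-\operatorname{dom}h$. It is generic because $y$ is the slope of a path parallel to $h$. The two operands now share the subgradient $y$, so the combined flow is optimal.

The operands $h$ are disjoint, which gives the size bounds. **Q.E.D.**

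We call $(\alpha,\beta)$ the *pin* of $(e,p)$.

A *line search* on $g$ looks for an unknown $t^*\in[-B,B]$. It keeps an interval $[t^-,t^+]$ containing $t^*$, initially $[-B,B]$, together with the flows at its ends. It also keeps a set $S$:

1. If some leaf has a breakpoint $p$ with $z_e(t^-)<p<z_e(t^+)$, choose such a pair $(e,p)$ uniformly, compute its pin, and put $S=\{\alpha\}$.
2. Otherwise put $S=[t^-,t^+]$.

In either case the sets $z_e(S)$ are anchors. If $t^*\notin S$, we must be in the first case. When told on which side $t^*$ lies, the search *advances*: it replaces $t^-$ or $t^+$ by $\alpha$ and chooses $S$ again.

An advance removes all pairs whose pins lie at $\alpha$ or on the discarded side. With probability at least $1/3$, both possible outcomes remove at least a third of the pairs. The expected number of advances is thus $O(\log N)$.

### 5.2 Blocks

A *block* is a part of the expression of the form

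$$g_r\oplus_r(\cdots(g_2\oplus_2(g_1\oplus_1\ \cdot\ ))\cdots),\qquad \oplus_j\in\{+,\square\},$$

where the $g_j$ are arbitrary subexpressions. Its leaves are those of the $g_j$. Let $s_0$ be the flow through the omitted innermost operand, and let $s_j$ be the flow through the $j$th partial expression. Write $a^*$ and $b^*$ for the values of $s_0$ and $s_r$ in $x^*$.

For $a,b\in[-B,B]$, let $w(a,b)$ be the flow on the block that minimizes

$$\sum_e f_e(x_e)+M|s_0-a|+2M|s_r-b| . \tag{5.1}$$

The two penalty terms are costs on arcs that replace the inner and outer parts of $G$. This network is generic: on any cycle using a penalty arc, the penalties contribute at least $M$ in absolute value, and the other arcs contribute less.

If $s_0=a$, $s_r=b$ is feasible, then $w(a,b)$ has these values. Otherwise its difference from such a flow would contain a cycle that reduces a penalty and increases none, and this cycle would lower (5.1). By uniqueness, $w(a^*,b^*)$ is the restriction of $x^*$ to the block.

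We keep a rectangle $Q\subseteq[-B,B]^2$ containing $(a^*,b^*)$. Each $w_e$ is monotone in each variable, in a fixed direction. So the four corners of $Q$ determine the interval $W_e=w_e(Q)$. A breakpoint of $f_e$ is *live* if it lies in the interior of $W_e$. If none is live, the block is *finished*, and the $W_e$ are anchors with $\Delta_e=0$.

### 5.3 Splitting a Block at a Live Breakpoint

Let $P=(e,p)$ be live, with $e$ in $g_i$, and let $(\alpha,\beta)$ be its pin in $g_i$. In problem (5.1), replace $g_i$ by a single arc:

1. If $\oplus_i=+$, fix the flow on this arc at $\alpha$. This is feasible, since $\alpha$ lies between the flows through $g_i$ at two corners of $Q$.
2. If $\oplus_i=\square$, give the arc the linear cost $\beta(s_i-s_{i-1})$.

The new problem is generic because $\beta$ is the slope of a terminal path of $g_i$. Let $w^P(a,b)$ be its solution, completed on $g_i$ by the pinned flow $z(\alpha)$.

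The new problem separates into two halves. The upper half is the expression $g_r\oplus_r(\cdots(g_{i+1}\oplus_{i+1}h^+))$, where $h^+$ is the indicator of $\{\alpha\}$ in the first case and $\beta x$ in the second. The lower half is $g'_1\oplus_1(\cdots(g'_{i-1}\oplus_{i-1}h^-))$, where $h^-$ is the same indicator or $-\beta x$. Here $g'_j(x)$ is $g_j(x)$ if $\oplus_j=+$, and $g_j(-x)$ otherwise. All slopes of the halves are less than $M$ in absolute value. So $w^P(a,b)$ is given by $z(a)$ for the lower half and $z(b)$ for the upper half.

[In all these problems the optimal $s_j$ lie in $[-2B,2B]$. The auxiliary functions can therefore be given bounded domains, with at most three breakpoints, before a recursive call. Reflections are recorded by a flag.]

Define the *mismatch* $\varphi_P(a,b)$ as follows. If $\oplus_i=+$, it is the flow through $g_i$ in $w(a,b)$, minus $\alpha$. If $\oplus_i=\square$, it is the flow on the linear arc in the new problem, minus $\alpha$. As a function, $\varphi_P$ does not depend on $Q$.

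**Proposition 5.2** *The following hold on $[-B,B]^2$.*

(a) $|\varphi_P(a,b)-\varphi_P(a',b')|\le|a-a'|+|b-b'|$.

(b) *If $\varphi_P(a,b)>0$, then $w_e(a,b)\ge p$. If $\varphi_P(a,b)<0$, then $w_e(a,b)\le p$.*

(c) *On the leaves of the block,*
$$\|w(a,b)-w^P(a',b')\|\le4|\varphi_P(a,b)|+2|a-a'|+2|b-b'| .$$

**Proof:** Changing $a$ or $b$ shifts a penalty function. Proposition 3.1 therefore gives (a), and it reduces (c) to the case $(a',b')=(a,b)$.

Write $\varphi=\varphi_P(a,b)$. Regard $g_i$ as one arc, which preserves genericity, and let $u$ be its flow in $w$. If $\oplus_i=+$, then $u=\alpha+\varphi$. The flows $w$ and $w^P$ are optimal when this arc is fixed at $\alpha+\varphi$ and at $\alpha$, respectively.

If $\oplus_i=\square$, then $\beta$ is a subgradient of $g_i(\cdot-\varphi)$ at $\alpha+\varphi$. Hence the solution with the linear arc is also optimal when that arc has cost $g_i(\cdot-\varphi)$.

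In both cases we are comparing solutions before and after a shift by $\varphi$. By Proposition 3.1, they differ by cycles of total weight at most $|\varphi|$, and $u$ lies between $\alpha$ and $\alpha+\varphi$. Outside $g_i$ the difference has norm at most $2|\varphi|$. Inside $g_i$ the two flows are $z(u)$ and $z(\alpha)$, which also differ by at most $2|\varphi|$ in norm. This proves (c). Part (b) follows because $z_e$ is nondecreasing and $z_e(\alpha)=p$. **Q.E.D.**

A block works in *stages*. To begin a stage, solve (5.1) at the corners of $Q$. If the block is not finished, choose a live $P$ uniformly and compute its pin. Then start line searches for $a^*$ on the lower half and for $b^*$ on the upper half. Call their current sets $S_a$ and $S_b$. The anchors of the block are those of the two searches, together with the pinned flow on $g_i$.

## 6 An Algorithm for the Arbitrarily Nested Case

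Fix an integer $K\ge8$. For an instance with $m\ge4$ leaves, put $k=\min\{K,m\}$. We first partition the leaves into at most $4k$ blocks with at most $m/k$ leaves each.

Mark the nodes with more than $m/k$ leaves below them. Fewer than $k$ marked nodes have no marked child. At each of these, replace one operand $g$ by $g\square\iota$, where $\iota$ is the indicator of $\{0\}$, and mark the two new nodes. The new leaves keep the anchor $\{0\}$ throughout.

The marked nodes with exactly one marked child now form fewer than $2k$ paths. Every original leaf lies in an unmarked operand of one of these nodes. Cut each path greedily into blocks of at most $m/k$ leaves. Two consecutive blocks on a path have more than $m/k$ leaves together, so there are at most $4k$ blocks.

**Algorithm 1.**

**Input:** A feasible generic instance with $m$ leaves.

**Output:** Its optimal flow.

**Step 0.** If $m\le3$, the solution is governed by one unknown, which is a flow value or, when both operations are $\square$, a common slope. Find it by nested binary search in $O(\log^2N)$ time and exit. Otherwise form the blocks, and begin a stage in each with $Q=[-B,B]^2$. All instances required by Section 5 are solved recursively.

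**Step 1.** Compute $\tilde x$ from the current anchors by Proposition 4.1, with $\varepsilon=1/(5000k)$.

**Step 2.** For each unfinished block, let $\tilde a,\tilde b$ be its values of $s_0,s_r$ in $\tilde x$. Let $a'\in S_a$ and $b'\in S_b$ be the points nearest to them. If $\oplus_i=+$, let $\tilde\varphi$ be the flow through $g_i$ in $\tilde x$, minus $\alpha$. If $\oplus_i=\square$, let $\tilde\varphi=\varphi_P(a',b')$. The *score* of the block is

$$|\tilde\varphi|+|\tilde a-a'|+|\tilde b-b'| .$$

If no block has a positive score, output $\tilde x$ and exit. Otherwise select a block of largest score $\sigma$, and put $\eta=\sigma/100$.

**Step 3.** If $|\tilde a-a'|>\eta$, advance the search for $a^*$ toward $\tilde a$. Otherwise, if $|\tilde b-b'|>\eta$, advance the search for $b^*$ toward $\tilde b$. Otherwise intersect $Q$ with $[\tilde a-\eta,\tilde a+\eta]\times[\tilde b-\eta,\tilde b+\eta]$ and begin a new stage. Return to Step 1.

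Step 2 needs no recursion. If $S_a$ is a point, then $z(a')$ is known. Otherwise we restrict every leaf of the half to its anchor and use Observation 2.2. The same applies to $S_b$.

**Proposition 6.1** *Let $f_1,\dots,f_m$ be c. p. l. functions with bounded domains and $N$ breakpoints in all, stored as sorted arrays. For any expression $f=C(f_1,\dots,f_m)$ and any $\xi$, we can decide whether $f(\xi)$ is finite and, if so, compute $f(\xi)$, the one–sided slopes of $f$ at $\xi$, and an optimal flow. The answer is always correct, and the expected time is*

$$m\,2^{O(\sqrt{\log m\log\log N})}\log^{O(1)}N .$$

**Proof:** By Section 2, it suffices to analyze Algorithm 1.

*Correctness.* Let $E$ be the largest error $|\tilde x_e-x_e^*|$ over all arcs in Step 1. Let $\sigma$ be the largest score, or zero if all blocks are finished. For an unfinished block put $\varphi^*=\varphi_P(a^*,b^*)$. Then

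$$|\varphi^*-\tilde\varphi|\le|\tilde a-a'|+|\tilde b-b'|+2E . \tag{6.1}$$

For $\oplus_i=+$ the left side is at most $E$, and for $\oplus_i=\square$ this follows from Proposition 5.2(a).

The flow $w^P(a',b')$ lies in the anchors of the block, and $w(a^*,b^*)$ agrees with $x^*$. By Proposition 5.2(c) and (6.1), the part of $\Delta$ on this block has norm at most

$$4|\tilde\varphi|+6\bigl(|\tilde a-a'|+|\tilde b-b'|+2E\bigr)\le6\sigma+12E .$$

Finished blocks contribute nothing. Proposition 4.1 now gives $E\le2\varepsilon\cdot4k\,(6\sigma+12E)$, and so

$$E\le\sigma/100 . \tag{6.2}$$

Thus $\tilde x=x^*$ when the algorithm exits in Step 2. In Step 3 we have $E\le\eta$. If $|\tilde a-a'|>\eta$, then $a^*$ lies outside $S_a$, on the same side as $\tilde a$, so the advance is valid. The same holds for $b^*$. In the remaining case, the new rectangle contains $(a^*,b^*)$.

*Number of iterations.* Suppose Step 3 ends a stage. Then $|\tilde\varphi|\ge98\eta$, and (6.1) gives $|\varphi^*|\ge94\eta$. Every point of the new rectangle is within $\ell_1$–distance $4\eta$ of $(a^*,b^*)$. Consider any live $P'$ with

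$$|\varphi_{P'}(a^*,b^*)|\ge|\varphi_P(a^*,b^*)| . \tag{6.3}$$

By Proposition 5.2(a), $\varphi_{P'}$ is nonzero and of constant sign on the new rectangle. By part (b), $P'$ is no longer live.

The numbers in (6.3) were fixed before $P$ was drawn. So with probability at least $1/2$, the end of the stage removes at least half of the live breakpoints, and it always removes $P$. Each block therefore begins $O(\log N)$ stages in expectation. Conditionally on the past, each stage has $O(\log N)$ advances in expectation. Hence each block is selected $O(\log^2N)$ times in expectation, and the expected number of iterations is $O(k\log^2N)$.

*Time.* Here $N$ refers to the original instance. Every recursive instance has fewer leaves than its parent, and its auxiliary leaves have at most three breakpoints. So it has at most $4N$ breakpoints.

Apart from recursion, an iteration costs $O(mk\log^2N)$. Beginning a stage or advancing a search in a block with $n$ leaves creates instances with at most $n+2$ leaves each and $O(n)$ leaves in total. Moreover, $n+2\le\max\{3,3m/K\}$. Let $T(m)$ be the worst expected time per leaf over instances with at most $m$ leaves. Then $T(3)=O(\log^2N)$ and

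$$T(m)\le O(\log^2N)\,T(\max\{3,3m/K\})+O(K^2\log^4N).$$

The recursion has depth $O(1+\log m/\log K)$, so

$$T(m)\le K^2(\log N)^{O(1+\log m/\log K)} .$$

Taking $\log K=3+\lceil\sqrt{\log m\log\log N}\,\rceil$ completes the proof. **Q.E.D.**

Every leaf must be inspected, so $\Omega(m)$ time is necessary. When $N$ is polynomial in $m$, Proposition 6.1 is within a factor $m^{o(1)}$ of this bound. Listing all of $f$, in contrast, needs $\Omega(N\log m)$ comparisons, since a sum merges $m$ sorted lists.

We can also list $f$ on an interval $[\xi_1,\xi_2]\subseteq\operatorname{dom}f$. Solve at both ends, restrict each leaf to $[z_e(\xi_1),z_e(\xi_2)]$, and apply Observation 2.2. By monotonicity the restriction does not change $f$ on the interval. The additional time is $O((m+h)\log(m+h))$, where $h$ is the number of leaf breakpoints inside the restricted domains.

### 6.1 Application to Network Flow on Series–Parallel Networks

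Consider minimum cost flow on a two–terminal series–parallel graph with $m\ge2$ arbitrarily directed arcs, finite arc bounds, node supplies, and c. p. l. costs. Subtracting a flow on a spanning tree removes the supplies. A decomposition tree can be found in linear time [VTL82]. After reflecting some costs, we have an instance with $\xi=0$.

Merge adjacent nodes of the tree that carry the same operation, so that $+$ and $\square$ alternate. The *average nesting depth* $d$ is the average, over the $N$ breakpoints, of the depth of the corresponding leaf in this merged tree.

**Proposition 6.2** *The above flow problem can be solved exactly within the following expected times.*

(a) *For c. p. l. costs, $O(N\log d+N\sqrt{\log N\log\log N})$. For linear costs this is $O(m\log d+m\sqrt{\log m\log\log m})$.*

(b) *For linear costs, $O(m\sqrt{\log m\log\log m})$ if the shape of the decomposition tree is uniform among binary trees with $m$ leaves. The operations and the data may depend arbitrarily on the shape.*

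**Proof:** For a suitable constant $c$, put $\Lambda=2^{c\sqrt{\log N\log\log N}}$, so that Proposition 6.1 costs $O(\Lambda)$ per leaf. Fix $s\ge2$. Call a node of the merged tree *heavy* if its leaves have more than $s$ breakpoints in total. Let $H$ be the number of heavy internal nodes. If the root is not heavy, Observation 2.2 solves the problem in $O(N\log s)$ time.

Otherwise, at each heavy internal node, collect the children that are not heavy into groups of at most $2s$ breakpoints. All but one group at that node can be given at least $s$ breakpoints. Replace each group by its explicit function, using Observation 2.2. This does not increase the number of breakpoints, and the new expression has at most $H+2N/s$ leaves. Solve it by Proposition 6.1, and then recover the flow inside each group by Observation 2.2. The total expected time is

$$O\bigl(N\log s+(H+N/s)\Lambda\bigr). \tag{6.4}$$

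Counting pairs of a breakpoint and an internal ancestor gives $Hs\le Nd$. The choice $s=d\Lambda$ proves (a).

For (b), let $c_j=\Theta(4^jj^{-3/2})$ be the number of binary trees with $j$ leaves. The expected number of subtrees with exactly $j$ leaves is

$$\frac{(m-j+1)\,c_j\,c_{m-j+1}}{c_m}=O\bigl(m^{3/2}j^{-3/2}(m-j+1)^{-1/2}\bigr).$$

A heavy node has more than $s/2$ leaves, and merging creates no heavy nodes. Summing over $j>s/2$ shows that the expectation of $H$ is $O(m/\sqrt s+\sqrt m)$. Now take $s=\Lambda^2$ in (6.4). **Q.E.D.**

Part (a) improves on the $O(m\log m)$ bound of [BoT93] whenever $d=m^{o(1)}$. This includes the complete binary tree with alternating operations, for which $d=\log m$. We leave open whether $o(m\log m)$ time is possible on every series–parallel network.
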